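\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\let\phi\varphi
\def\X{\mathcal X}
\def\P{\mathcal P}
\def\S{\mathcal S}
\def\Sp{\mathcal S^+}
\def\E{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Universal prediction tolerates $o(\log^* n)$ bits\\ of non-stationarity, and no more}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that a source over a finite alphabet $\X$ is arbitrary, except that some stationary predictor forecasts its first $n$ outcomes with total Kullback--Leibler error at most $f(n)$. Is there one predictor whose average error vanishes on all such sources? D.~Ryabko and B.~Ryabko showed that there is none for $f(n)=2\log n+O(1)$. We solve the problem for every $f$. The smallest asymptotic average error that can be guaranteed (a lower limit, as in their work) is exactly $(1-2^{-c})\log|\X|$, where $c=\liminf f(n)/\log^*n$ and $\log^*$ is the iterated logarithm. The classical universal predictor for stationary sources attains this value for all $f$ at once. The same factor $1-2^{-c}$ governs every loss with finitely many actions. We also find the thresholds for deterministic sources and for convergence at all horizons.
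\end{abstract}

\section{Introduction}
A predictor sees outcomes $x_1,\dots,x_n$ of an unknown source $\mu$ and announces probabilities for $x_{n+1}$. If $\mu$ is stationary, the predictor of B.~Ryabko \cite{BR88} has vanishing average error. Real data need not be stationary, and the most one can hope for is that some stationary distribution $\nu$ forecasts them well. Does this weaker assumption already make universal prediction possible?

D.~Ryabko and B.~Ryabko \cite{RR15} showed that it does not, if forecasting well means a total error of $o(n)$ bits in $n$ steps. In fact, every deterministic sequence has a stationary ergodic predictor with total error $2\log n+O(1)$. So a total error of zero is enough for universal prediction, and $2\log n$ is too much. This leaves open how good a stationary model must be for its existence to be of any use.

We answer this question exactly. Let $\Sp(f)$ be the set of sources on which some stationary ergodic predictor has total error at most $f(n)$ for all large $n$. With the asymptotic average error $d$ used in \cite{RR15}, we prove that
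$$
\min_\rho\ \sup_{\mu\in\Sp(f)}d(\mu,\rho)=(1-2^{-c})\log|\X|,
\qquad c=\liminf_{n\to\infty}\frac{f(n)}{\log^*n}.
$$
The case $c=\infty$ contains the theorem of \cite{RR15}, with $2\log n$ replaced by any function that grows faster than $\log^*n$. The case $c=0$ is a positive result for the whole stationary family that allows an unbounded total error and makes no assumption on memory or mixing.

The iterated logarithm has the following origin. A universal predictor learns the statistics of words of length $m$ in time exponential in $m$. To keep surprising it, a source must supply new material each time the horizon is exponentiated. If the new material dilutes the old by a factor $2^{-c}$, then a stationary predictor, which does not know where the observations start, loses $c$ bits each time. The main work is to show that no source can do better.

The quantity $d$ is a lower limit. We also treat the upper limit $\bar d$, and the deterministic sources on which the proof in \cite{RR15} rests. For nondecreasing $f$, a predictor with zero asymptotic error exists under the following conditions.
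\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Sources in $\Sp(f)$ & $d=0$ & $\bar d=0$\\ \hline
all & iff $\liminf f(n)/\log^*n=0$ & iff $f$ is bounded\\
deterministic & iff $\sum_n2^{-f(n)}=\infty$ & if $f\le\log n+O(1)$; not if $f-\log n\to\infty$
\end{tabular}
\end{center}

\noindent{\bf Prior work.}
The problem of predicting every source that some member of a given family predicts was posed in \cite{DR11} and solved there for finite-memory processes. For stationary processes, the strongest result known to us is that of \cite{RR15}, which appears with the same bound $2\log n+O(1)$ in the monograph \cite[Theorem 6.2]{DR20}. Dominance of one measure by another up to slowly decreasing factors is studied in \cite{RH06}, where the dominating measure is itself the predictor. The works \cite{FP21,VF26} study minimax regret under misspecification at a given horizon.

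If the total error of $\nu$ is bounded, then $\mu$ is absolutely continuous with respect to $\nu$, and the ergodic theorems carry over \cite{GK80}. The positive result for bounded $f$ is therefore essentially classical. Shields \cite{Sh93} showed that stationary sources admit no universal rate of convergence. The closest result to ours is due to V'yugin \cite{V03}: universal codes can fail infinitely often on sequences whose algorithmic randomness deficiency, relative to a stationary ergodic measure, grows arbitrarily slowly. The negative half of Theorem~\ref{th:lim}(i) is a counterpart of that result. Failures at widely spaced horizons say nothing about $d$, and the question here is how densely they can be placed.

Several of our tools have precedents. The examples are built by cutting and stacking \cite{Sh91}, and are made stationary by restarts as in \cite{BR88,RR15}. Lemma~\ref{l:key} is related to tail bounds for compensators \cite{DF65} and to upcrossing inequalities for the Shannon--McMillan--Breiman theorem \cite{H09}. Selecting a scale at which an entropy is almost constant is familiar from entropy decrement arguments \cite{T16}.

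\section{Preliminaries}
The alphabet $\X$ is finite, with at least two letters. Logarithms are binary and $M:=\log|\X|$. The letter $C$ denotes constants that depend only on $\X$. We write $x_{1..n}$ for $x_1,\dots,x_n$, and $T$ for the left shift on $\X^\infty$. Sources and predictors are elements of the set $\P$ of probability measures on $\X^\infty$, and $\S\subset\P$ consists of the stationary ergodic ones.

The {\em total error} of $\rho$ on $\mu$ is
$$
d_n(\mu,\rho):=\E_\mu\log\frac{\mu(x_{1..n})}{\rho(x_{1..n})}.
$$
By the chain rule, this is the sum over $n$ steps of the expected Kullback--Leibler (KL) divergences between the true and the forecast distributions of the next outcome. Put
$$
d(\mu,\rho):=\liminf_{n\to\infty}\frac{d_n(\mu,\rho)}n,\qquad
\bar d(\mu,\rho):=\limsup_{n\to\infty}\frac{d_n(\mu,\rho)}n.
$$
The negative part of $\log(\mu(x_{1..n})/\rho(x_{1..n}))$ has $\mu$-expectation at most 1. Hence, by Fatou's lemma, almost sure asymptotic lower bounds on this quantity divided by $n$ pass to $d_n/n$.

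Let $t_0:=1$, $t_{k+1}:=2^{t_k}$ and $\log^*n:=\min\{k:t_k\ge n\}$. The interval $(t_{k-1},t_k]$ is called the $k$th {\em epoch}.

Let $\lambda_i$ be the Laplace predictor of order $i$. It is uniform on the first $i$ letters. Afterwards it gives the letter $a$ the probability $(u_a+1)/(\sum_bu_b+|\X|)$, where $u_a$ counts the earlier appearances of $a$ after the current context of length $i$. We use the following version of the predictor of \cite{BR88}:
$$
R:=\sum_{i\ge0}2^{-i-1}\lambda_i .
$$
Within each context, the Laplace rule is uniform over the vectors of letter counts, and uniform over the words with given counts. So on positions $i+1,\dots,n$ the logarithmic loss of $\lambda_i$ exceeds that of any Markov kernel of order $i$ by at most $|\X|^{i+1}\log(n+1)$. In particular,
\begin{equation}\label{eq:triv}
-\log R(x_{1..n})\le nM+|\X|\log(n+1)+1.
\end{equation}
We need one more standard property: $R$ competes with block codes.

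\begin{lemma}\label{l:block}
Let $m\ge2$, $n\ge2^{m^3}$, and let $\pi$ be a distribution on $\X^m$. Cut $x_{1..n}$ into consecutive blocks $B_1,\dots,B_l$ of length $m$, leaving fewer than $m$ letters at either end. Then
$$
-\log R(x_{1..n})\le-\sum_{i}\log\pi(B_i)+Cn/m.
$$
\end{lemma}
\begin{proof}
Put $r:=m^2$. Define $\pi'$ on $\X^r$ by choosing one of the $m$ alignments of the blocks uniformly, drawing the complete blocks independently from $\pi$, and drawing the remaining letters (fewer than $2m$) uniformly. Each $B_i$ lies in at most $r$ windows of length $r$, so
$$
-\frac1r\sum_{j=0}^{n-r}\log\pi'(x_{j+1..j+r})
\le-\sum_i\log\pi(B_i)+\frac nr(\log m+2mM).
$$
By the chain rule, the left side is the average, over $i=0,\dots,r-1$, of the loss of a Markov kernel of order $i$ on positions $i+1,\dots,n-r+i+1$. Take an $i$ whose loss is at most this average. Each of the other $r-1$ positions costs $\lambda_i$ at most $\log(n+|\X|)$, and $R\ge2^{-r}\lambda_i$. Thus the loss of $R$ exceeds the left side by at most $(|\X|^r+2r)\log(n+|\X|)$. For $n\ge2^{m^3}$ this is at most $Cn/m$.
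\end{proof}

\section{Main result}
For a function $f:\mathbb N\to[0,\infty)$ define
$$
\Sp(f):=\{\mu\in\P:\ \exists\nu\in\S\ \ d_n(\mu,\nu)\le f(n)\text{ for all large }n\}.
$$

\begin{theorem}\label{th:main}
Let $c:=\liminf_n f(n)/\log^*n\in[0,\infty]$.
\begin{itemize}
\item[(i)] For every $\rho\in\P$, some $\mu\in\Sp(f)$ has $d(\mu,\rho)\ge(1-2^{-c})M$.
\item[(ii)] Every $\mu\in\Sp(f)$ has $d(\mu,R)\le(1-2^{-c})M$.
\end{itemize}
In (i), the stationary predictor of $\mu$ can be taken to be a hidden Markov chain with countably many states. In (ii), it need not be ergodic.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
We may assume $c>0$. Choose finite numbers $0<c_0\le c_1\le\cdots$ tending to $c$ such that, for all large $n$,
\begin{equation}\label{eq:budget}
c_0+\dots+c_k+2\log(k+3)+1\le f(n),\qquad k=\log^*n.
\end{equation}
For instance, with $f_j$ the minimum of $f$ on the $j$th epoch, take $c_k=\inf_{j\ge k}(f_j-2\log(j+3)-1)/(j+1)$ from some index on, and constant before it.

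{\em The sources.} We build words $W_k$ of length $L_k$ whose symbols are variables. The word $W_0$ consists of 256 distinct variables. Given $W_k$, put
$$
q_k:=2^{\lceil\sqrt{L_k}\rceil},\qquad F_k:=\lceil(2^{c_k}-1)L_k\rceil,\qquad
W_{k+1}:=W_kU_1W_kU_2\cdots W_kU_{q_k}.
$$
Here each {\em filler} $U_i$ has length $F_k$, and all the variables in the fillers are new and distinct. Thus $L_{k+1}=q_k(L_k+F_k)$. Since $L_k\ge256$, we have $L_{k+1}^{1/4}\ge2^{L_k^{1/4}}$, whence $L_k\ge t_k^4$. In particular $F_k\ge t_k$ for large $k$.

Choose a position of $W_0$ uniformly and call it the {\em start}. Independently for each $k$, choose $i_k$ uniformly in $\{1,\dots,q_k\}$, and identify $W_k$ with its $i_k$th copy in $W_{k+1}$. The start thereby becomes a position of every $W_{k+1}$, with at least $F_k$ positions to its right. Reading to the right from the start gives an infinite sequence of variables. For an assignment $\theta$ of letters to all the variables, let $\mu_\theta$ be the law of the resulting sequence of letters.

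{\em A stationary predictor.} Put $w_k:=1/((k+1)(k+2))$. Consider the Markov chain on the states $(k,j)$, $k\ge0$, $1\le j\le L_k$, which moves from $(k,j)$ to $(k,j+1)$ if $j<L_k$, and from $(k,L_k)$ to $(k',1)$ with probability proportional to $w_{k'}/L_{k'}$. The chain is irreducible, and the masses $w_k/L_k$ on the states $(k,j)$ form a stationary distribution. Let the state $(k,j)$ emit the letter assigned to the $j$th symbol of $W_k$. The output $\nu_\theta$ of the stationary chain belongs to $\S$.

The start is uniformly distributed on a set of positions of $W_{k+1}$ whose proportion is
$$
\prod_{j\le k}\frac{L_j}{L_j+F_j}\ge\prod_{j\le k}\frac{2^{-c_j}}{1+1/L_j}\ge2^{-1-c_0-\dots-c_k}.
$$
If $n\le F_k$, the first $n$ symbols read lie in $W_{k+1}$. Hence, for every word $x_{1..n}$,
$$
\nu_\theta(x_{1..n})\ge w_{k+1}2^{-1-c_0-\dots-c_k}\mu_\theta(x_{1..n}).
$$
Taking $k=\log^*n$ and using \eqref{eq:budget}, we get $\mu_\theta\in\Sp(f)$ for every $\theta$.

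{\em The sources carry little randomness.} We claim that, for every $\theta$,
\begin{equation}\label{eq:ent}
-\log\mu_\theta(x_{1..n})=o(n)\qquad\mu_\theta\text{-a.s.}
\end{equation}
If the start lies in the $j$th copy of $W_{k-1}$ from the end of $W_k$, it has at least $jF_{k-1}$ positions of $W_k$ to its right. So the first $n$ symbols leave $W_k$ with probability at most
$$
\frac n{q_{k-1}F_{k-1}}\le\frac n{(1-2^{-c_0})L_k}.
$$
By the Borel--Cantelli lemma, almost surely for all large $k$, they leave $W_k$ only when $n>L_k^{3/4}$.

Let $F_{k-1}<n\le F_k$. The word $x_{1..n}$ is determined by the position of the start in $W_k$, together with $i_k$ if the word leaves $W_k$. Therefore $-\log\mu_\theta(x_{1..n})$ is at most $\log L_k$, plus $\log q_k$ in the latter case. Since $\log L_k=o(F_{k-1})$ and $\log q_k=o(L_k^{3/4})$, this proves \eqref{eq:ent}.

{\em Every window contains many variables.} Fix $k_0$ and put $V:=1-2^{-c_{k_0}}$. We show by induction on $k\ge k_0$ that any $n\le L_k$ cyclically consecutive positions of $W_k$ contain at least $Vn-L_{k_0}$ distinct variables. For $k=k_0$ this is trivial.

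Suppose that a cyclic window of $W_{k+1}$ has $u$ positions in the fillers $U_i$ and $a$ other positions. The latter run cyclically through $W_k$, so the window contains at least
$$
u+V\min(a,L_k)-L_{k_0}
$$
distinct variables. This suffices if $a\le L_k$. If $a>L_k$, the window contains at least $a/L_k-1$ whole fillers. Since $F_k\ge VL_k/(1-V)$, we get $(1-V)u\ge V(a-L_k)$, that is, $u+VL_k\ge V(u+a)$. This completes the induction.

As $k_0$ is arbitrary, the number $Z_n$ of distinct variables among the first $n$ symbols read satisfies $\liminf Z_n/n\ge1-2^{-c}$.

{\em Choosing the assignment.} Assign independent uniform letters to the variables. Given the start and all the $i_k$, the word $x_{1..n}$ takes any given value with probability at most $2^{-MZ_n}$. The conditional expectation of $\rho(x_{1..n})$ is therefore at most $2^{-MZ_n}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely
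\begin{equation}\label{eq:rho}
-\log\rho(x_{1..n})\ge MZ_n-2\log n\quad\text{for all large }n.
\end{equation}
By Fubini's theorem and \eqref{eq:ent}, some $\theta$ satisfies
$$
\liminf_n\frac1n\log\frac{\mu_\theta(x_{1..n})}{\rho(x_{1..n})}\ge(1-2^{-c})M\qquad\mu_\theta\text{-a.s.}
$$
Hence $d(\mu_\theta,\rho)\ge(1-2^{-c})M$.
\end{proof}

For the upper bound, fix $\mu\in\P$, a stationary $\nu$, and a horizon $N$ with $D:=d_N(\mu,\nu)<\infty$. Define the following densities with respect to $\nu$:
$$
p(x):=\frac{\mu(x_{1..N})}{\nu(x_{1..N})},\qquad p_s:=\frac1s\sum_{j=0}^{s-1}p\circ T^j.
$$
Write $P_s$ for the measure with density $p_s$ and $\E_s$ for its expectation. By stationarity, under the density $p\circ T^j$ the word $x_{j+1..j+N}$ has the law of the first $N$ outcomes of $\mu$. So $P_s$ contains a sample of $\mu$ at an unknown offset smaller than $s$.

If $s$ divides $s'$, then $p_{s'}$ is the average of $p_s\circ T^{is}$ over $0\le i<s'/s$. By convexity, the quantity $\phi(s):=\E_\nu[p_s\log p_s]$ therefore satisfies
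\begin{equation}\label{eq:phi}
D\ge\phi(s)\ge\phi(s')\ge0.
\end{equation}
The next lemma turns each error of $R$ into a saving $g_k$ for a block code, and shows that all these savings are paid for out of the single budget $D$.

\begin{lemma}\label{l:key}
Let $b,s_0,\dots,s_K\ge2$ be powers of two, and let integers $n_1,\dots,n_K$ satisfy
$$
2^{s_{k-1}^3}\le n_k\le\min(N,\ s_k-s_k/b),\qquad b\le s_k\qquad(1\le k\le K).
$$
Let $\epsilon>0$ and $\Lambda:=M+\epsilon+1/s_0$. There are functions $g_k$ with values in $[0,\Lambda)$ such that
\begin{gather}
\E_{s_k/b}\,g_k\ge\frac{d_{n_k}(\mu,R)}{s_k}-\frac C{s_{k-1}}\qquad(1\le k\le K),\label{eq:gain}\\
\sum_{k=1}^K-\log\Big(1-\frac{\E_{s_k}g_k}\Lambda\Big)\le D+\log\frac\Lambda\epsilon.\label{eq:pay}
\end{gather}
\end{lemma}
\begin{proof}
We define positive distributions $\pi_k$ on $\X^{s_k}$, starting from the uniform $\pi_0$. Given $\pi_{k-1}$, divide the positions $1,\dots,s_k$ into blocks of length $m:=s_{k-1}$. Let $\pi_{k-1}^\otimes$ draw these blocks independently from $\pi_{k-1}$.

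Define another distribution $\kappa_k$ on $\X^{s_k}$ as follows. Choose $j$ uniformly in $\{0,\dots,s_k/b-1\}$. Independently draw the window $j+1,\dots,j+n_k$ from $\mu$, each block disjoint from the window from $\pi_{k-1}$, and the remaining letters (fewer than $2m$) uniformly. Put $\pi_k:=\frac12(\pi_{k-1}^\otimes+\kappa_k)$ and
$$
\zeta_k(x):=\epsilon+M+\frac{\log\pi_k(x_{1..s_k})}{s_k}+\sum_{i=1}^k\frac1{s_i}.
$$
Let $\bar\zeta_{k-1}$ be the average of $\zeta_{k-1}\circ T^{im}$ over $0\le i<s_k/m$. Then
$$
g_k:=\zeta_k-\bar\zeta_{k-1}
=\frac1{s_k}\log\Big(1+\frac{\kappa_k(x_{1..s_k})}{\pi_{k-1}^\otimes(x_{1..s_k})}\Big)\ge0.
$$
Since $\zeta_0=\epsilon$ and $s_i\ge2s_{i-1}$, we have $\epsilon\le\zeta_k\le\Lambda$ for all $k$. In particular $g_k<\Lambda$.

To prove \eqref{eq:gain}, fix $j<s_k/b$ and put $y:=x_{j+1..j+n_k}$. Keep only the term of $\kappa_k$ with this $j$. The blocks disjoint from the window cancel in the ratio, and the blocks that straddle its ends have probability at most 1. Summing over the blocks $B$ inside the window and applying Lemma~\ref{l:block}, we obtain
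\begin{align*}
s_kg_k&\ge\log\mu(y)-\sum_B\log\pi_{k-1}(B)-\log s_k-2mM\\
&\ge\log\frac{\mu(y)}{R(y)}-\frac{Cs_k}m.
\end{align*}
Integrating against $(p\circ T^j)\,d\nu$ and averaging over $j$ gives \eqref{eq:gain}.

To prove \eqref{eq:pay}, put $\Psi_k:=\E_\nu[p_{s_k}\log(p_{s_k}/\zeta_k)]$. By stationarity, the integrand of $\Psi_{k-1}$ may be replaced by the average of its shifts by $im$, $0\le i<s_k/m$. Applying the log-sum inequality to this average gives
\begin{align*}
\Psi_{k-1}\ge\E_\nu\Big[p_{s_k}\log\frac{p_{s_k}}{\bar\zeta_{k-1}}\Big]
&=\Psi_k-\E_{s_k}\log\Big(1-\frac{g_k}{\zeta_k}\Big)\\
&\ge\Psi_k-\log\Big(1-\frac{\E_{s_k}g_k}\Lambda\Big).
\end{align*}
The last step uses $g_k\ge0$, $\zeta_k\le\Lambda$ and Jensen's inequality. By \eqref{eq:phi}, $\Psi_0\le D-\log\epsilon$ and $\Psi_K\ge-\log\Lambda$. Summing over $k$ proves \eqref{eq:pay}.
\end{proof}

Inequalities \eqref{eq:gain} and \eqref{eq:pay} involve different measures. We now choose scales at which these measures almost agree.

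\begin{lemma}\label{l:finite}
For every $c\in[0,\infty)$ and $\eta>0$ there is $N_0$ with the following property. If $N\ge N_0$, $\mu\in\P$, $\nu$ is stationary and $d_N(\mu,\nu)\le c\log^*N$, then some $n\in[\log^*N,N]$ satisfies
$$
d_n(\mu,R)/n\le(1-2^{-c})M+\eta.
$$
\end{lemma}
\begin{proof}
Fix $\epsilon>0$ and a power of two $b\ge2$. All terms $o(1)$ below refer to $N\to\infty$ and are uniform in $\mu$, $\nu$ and $k$. Let $s_0$ be the least power of two that is at least $(\log^*N)^2$.

Given $m=s_{k-1}$, consider the $m$ numbers $s=2^{m^3}b^i$, $1\le i\le m$. By \eqref{eq:phi}, one of them satisfies $\phi(s/b)-\phi(s)\le D/m$. Call it $s_k$, and put $n_k:=s_k-s_k/b\ge2^{m^3}$. By stationarity,
$$
\phi(s/b)-\phi(s)=\frac1b\sum_{i=0}^{b-1}
\E_\nu\Big[(p_{s/b}\circ T^{is/b})\log\frac{p_{s/b}\circ T^{is/b}}{p_s}\Big].
$$
Each summand is a KL divergence, hence nonnegative, and the first is the divergence of $P_{s/b}$ from $P_s$. For $s=s_k$ this divergence is thus at most $bD/s_0=o(1)$. Pinsker's inequality shows that $P_{s_k/b}$ and $P_{s_k}$ are within $o(1)$ in total variation.

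Let $K$ be the last index with $s_K\le N$. For large $N$ we have $s_k\le2^{s_{k-1}^4}$, and so $s_k^5\le2^{s_{k-1}^5}$. Consequently
$$
\log^*N\le\log^*(s_{K+1}^5)\le\log^*(s_0^5)+K+1,
$$
which gives $K\ge(1-o(1))\log^*N$.

Apply Lemma~\ref{l:key}. Some term of the sum in \eqref{eq:pay} is at most $c+o(1)$. For this $k$, \eqref{eq:gain} and the total variation bound give
$$
\Big(1-\frac1b\Big)\frac{d_{n_k}(\mu,R)}{n_k}\le\E_{s_k}g_k+o(1)\le(M+\epsilon)(1-2^{-c})+o(1).
$$
It remains to take $b$ large and $\epsilon$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
For $c=\infty$ use \eqref{eq:triv}. Otherwise, let $\nu$ be a stationary predictor of $\mu$ as in the definition of $\Sp(f)$, and let $c'>c$. Then $d_N(\mu,\nu)\le c'\log^*N$ for infinitely many $N$. Lemma~\ref{l:finite} gives $d(\mu,R)\le(1-2^{-c'})M$. Let $c'\downarrow c$.
\end{proof}

\subsection{Deterministic sources and the limits of the earlier construction}
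The proof in \cite{RR15} uses the sources $\delta_x$ concentrated on a single sequence $x$. For them $d_n(\delta_x,\nu)=-\log\nu(x_{1..n})$. The next theorem shows that such sources cannot bring the negative result down even to $f(n)=\log n+\log\log n$. The random start in Theorem~\ref{th:main} is thus essential.

\begin{theorem}\label{th:det}
(i) If $f$ is nondecreasing and $\sum_n2^{-f(n)}<\infty$, then $\Sp(f)=\P$.

(ii) There are a predictor $\rho$ and finite constants $C_\alpha$, $\alpha>0$, such that for every $x\in\X^\infty$ and every stationary $\nu$,
\begin{equation}\label{eq:kraft}
\sum_{n:\ -\log\rho(x_{1..n})\ge\alpha n}\nu(x_{1..n})\le C_\alpha.
\end{equation}
In particular, if $\sum_n2^{-f(n)}=\infty$, then $d(\delta_x,\rho)=0$ whenever $\delta_x\in\Sp(f)$.
\end{theorem}
\begin{proof}
Part (i) is the restart construction of \cite{RR15} with other weights. Concatenate independent blocks, each an initial segment of a sample of $\mu$. Let the length of a block be independent of the sample and at least $n$ with probability $\min(1,A2^{-f(n)})$, where $A\ge2^{f(1)}$. By dominated convergence the mean length is $o(A)$ as $A\to\infty$, so we may assume that it is at most $A$. The stationary version $\nu$ of this renewal process is ergodic. A block begins at time 1 with probability at least $1/A$, so $\nu(x_{1..n})\ge2^{-f(n)}\mu(x_{1..n})$ for all large $n$.

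For (ii) we use copying, as in \cite{ZL77}. The measure $\rho_\delta$ emits one uniform letter and then proceeds in phrases. With probability $1-\delta$ a phrase is one uniform letter. With probability $\delta/(m(m+1))$ it is a copy of the first $m$ letters of the output, made letter by letter, so that it may overlap the original. Put $\rho:=\sum_{i\ge1}2^{-i}\rho_{2^{-i}}$.

Let $\beta:=\min(1/2,\alpha/(3M))$. Choose $\delta=2^{-i}$ with $-\log(1-\delta)<\beta M$. Then choose $m_0$ with $\log(m(m+1)/\delta^2)\le\beta Mm$ for all $m\ge m_0$. Let $G$ be the set of $n\ge2m_0$ that occur in the sum \eqref{eq:kraft}. Every $n\in G$ has two properties.
\begin{itemize}
\item[(a)] Disjoint copies in $x_{1..n}$ of prefixes of $x$, each of length at least $m_0$ and none beginning at position 1, cover at most $(1-\beta)n$ positions. Otherwise, using these copies as phrases would give $-\log\rho(x_{1..n})<3\beta Mn\le\alpha n$.
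\item[(b)] The word $x_{1..n}$ has no period $h<\beta n$. Otherwise the single copy $x_{h+1..n}$ would violate (a).
\end{itemize}

An {\em occurrence} in a word $y$ is an interval of positions that spells $x_{1..n}$ for some $n\in G$. Let $S(y)$ be the number of occurrences. By (b), at most $1+1/\beta$ occurrences of a given length contain a given position.

From any collection of occurrences, select disjoint ones greedily, longest first, and let $m_1,m_2,\dots$ be their lengths. Each member of the collection meets a selected one that is at least as long, and either lies inside it or contains one of its endpoints. With $H:=2(1+1/\beta)$, the collection therefore has at most
\begin{equation}\label{eq:cover}
\sum_i\big(S(x_{1..m_i})+Hm_i\big)
\end{equation}
members.

Put $B:=(1+H)/\beta$. We show by induction on $n\in G$ that $S(x_{1..n})\le Bn$. At most $n$ occurrences begin at position 1. The others are shorter than $n$, so \eqref{eq:cover} and (a) give
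$$
S(x_{1..n})\le n+(B+H)(1-\beta)n\le Bn.
$$
A second use of \eqref{eq:cover} shows that $S(y)\le(B+H)N$ for every word $y$ of length $N$. Taking the expectation under $\nu$ gives
$$
\sum_{n\in G,\ n\le N}(N-n+1)\,\nu(x_{1..n})\le(B+H)N.
$$
Dividing by $N$ and letting $N\to\infty$ proves \eqref{eq:kraft} with $C_\alpha=B+H+2m_0$.
\end{proof}

No predictor has $d=0$ on all deterministic sources. So for nondecreasing $f$, the equality $\Sp(f)=\P$ holds exactly when $\sum_n2^{-f(n)}<\infty$.

\subsection{Other criteria of prediction quality}
A lower limit can be small because of a few isolated horizons. The guarantee for $R$ is stronger than that: its worst errors in all the epochs are bounded together by the total error of the best stationary predictor.

\begin{theorem}\label{th:sum}
For every $\mu\in\P$, every stationary $\nu$ and every $K$,
$$
\sum_{k=1}^K\ \max_{t_{k-1}<n\le t_k}\frac{d_n(\mu,R)}n\le C\big(1+d_{t_K}(\mu,\nu)\big).
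$$
\end{theorem}
\begin{proof}
Put $N:=t_K$ and assume $D=d_N(\mu,\nu)<\infty$. By \eqref{eq:triv}, the first six terms are bounded by a constant. Split the other epochs into three classes by their index modulo 3. In one class, let $n_1<n_2<\cdots$ attain the maxima. Let $s_i$ be the power of two in $[2n_i,4n_i)$, and put $s_0:=t_4$.

If $n_i$ lies in epoch $k\ge7$, then $s_{i-1}^3\le64t_{k-3}^3\le t_{k-2}$, so $n_i>2^{s_{i-1}^3}$. Lemma~\ref{l:key} thus applies with $b=2$ and $\epsilon=1$. Since $p_{s/2}\le2p_s$, inequality \eqref{eq:gain} gives
$$
d_{n_i}(\mu,R)/n_i\le8\E_{s_i}g_i+4C/s_{i-1}.
$$
Since $-\log(1-u)\ge u$, inequality \eqref{eq:pay} gives $\sum_i\E_{s_i}g_i\le\Lambda(D+\log\Lambda)$, where $\Lambda\le M+2$. Sum over $i$ and over the three classes.
\end{proof}

In particular, if $d_n(\mu,\nu)=o(\log^*n)$, then the average error of $R$ is small throughout all but a vanishing fraction of the epochs. Requiring it to be small in every late epoch moves both thresholds.

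\begin{theorem}\label{th:lim}
(i) If $f$ is bounded, then $\bar d(\mu,R)=0$ for all $\mu\in\Sp(f)$. If $f(n)\to\infty$, then every $\rho$ has $\bar d(\mu,\rho)\ge M$ for some $\mu\in\Sp(f)$.

(ii) If $f(n)\le\log n+O(1)$, then the predictor of Theorem~\ref{th:det} has $\bar d=0$ on all $\delta_x\in\Sp(f)$. If $f(n)-\log n\to\infty$, then every $\rho$ has $\bar d(\delta_x,\rho)\ge M$ for some $\delta_x\in\Sp(f)$.
\end{theorem}
\begin{proof}
The positive part of (i) follows from Theorem~\ref{th:sum}. For that of (ii), suppose $-\log\rho(x_{1..n})\ge2\alpha n$. Then every integer in $[n,2n]$ occurs in the sum \eqref{eq:kraft}. For large $n$, these integers contribute at least a positive constant when $\nu$ is the stationary predictor of $x$. So there are only finitely many such $n$.

For the negative parts, modify the construction of Theorem~\ref{th:main}(i). Let $W_{k+1}$ consist of $q_k$ consecutive copies of $W_k$ followed by a single filler of length $F_k:=(k+1)q_kL_k$. The numbers $q_k$ are now free. Define $\mu_\theta$ and $\nu_\theta$ as before.

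The possible starts form a proportion $1/(k+2)!$ of $W_{k+1}$. Hence $d_n(\mu_\theta,\nu_\theta)\le\log((k+2)!/w_{k+1})$ for $F_{k-1}<n\le F_k$. This is at most $f(n)$ if $q_{k-1}$ is large enough. At $n=F_k$ we have $\mu_\theta(x_{1..n})\ge1/n$ and $Z_n\ge nk/(k+1)$. Now \eqref{eq:rho} proves (i).

For (ii), let $x$ be the sequence that has every $W_k$, with letters assigned by $\theta$, as a prefix. Let $L_k<n\le L_{k+1}=(k+2)q_kL_k$. The word $x_{1..n}$ appears in $W_{k+1}$ at least once, and at least $q_k/2$ times if $n\le q_kL_k/2$. In both cases
$$
\nu_\theta(x_{1..n})\ge\frac{w_{k+1}}{2(k+2)n},
$$
which is at least $2^{-f(n)}$ if $q_{k-1}$ is large enough. The same bound on $Z_n$ at $n=F_k$ and \eqref{eq:rho} finish the proof.
\end{proof}

Theorem~\ref{th:main} also holds when both errors are measured almost surely, with the log-likelihood ratio in place of its expectation. Part (i) was proved in this form. For part (ii) we may assume $c<\infty$. Suppose that $\log(\mu/\nu)(x_{1..n})\le f(n)$ eventually almost surely, and that the conclusion fails with positive probability. Then there are $a>(1-2^{-c})M$, $\delta>0$ and $n_0$ such that, for every $N$, the event
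$$
\log(\mu/\nu)(x_{1..n})\le f(n),\quad\log(\mu/R)(x_{1..n})\ge an\qquad(n_0\le n\le N)
$$
has probability at least $\delta$. Let $\mu'$ be $\mu$ conditioned on this event. Then $d_N(\mu',\nu)\le f(N)+\log(1/\delta)$, and $d_n(\mu',R)\ge an$ for $n_0\le n\le N$. For suitable large $N$ this contradicts Lemma~\ref{l:finite}.

Finally, the factor $1-2^{-c}$ does not depend on the logarithmic loss. Let $\ell(a,x)\in[0,1]$ be a loss, where $a$ ranges over a finite set of actions. A strategy $\sigma$ maps each past to a distribution over actions, and $\ell_\sigma(w)$ denotes its total expected loss on the word $w$. Its excess loss is
$$
e_n(\mu,\sigma):=\E_\mu\ell_\sigma(x_{1..n})-\min_\tau\E_\mu\ell_\tau(x_{1..n}).
$$
Without changing $e_n$, assume that $\min_a\ell(a,x)=0$ for every $x$. Let $v$ be the value of the one-step game with loss $\ell$. For example, $v=1/2$ for guessing a binary outcome.

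\begin{theorem}\label{th:loss}
With $c$ as in Theorem~\ref{th:main},
$$
\min_\sigma\ \sup_{\mu\in\Sp(f)}\ \liminf_n\frac{e_n(\mu,\sigma)}n=(1-2^{-c})\,v,
$$
and one strategy attains the minimum for every $f$.
\end{theorem}
\begin{proof}
For the lower bound, use the sources of Theorem~\ref{th:main}(i), with the variables drawn independently from a maximin distribution of the one-step game. Given the start and the indices $i_k$, each first appearance of a variable costs $\sigma$ at least $v$ in conditional expectation. By the strong law for martingales, Fubini's theorem and Fatou's lemma, some $\theta$ satisfies
$$
\liminf_n\E_{\mu_\theta}\ell_\sigma(x_{1..n})/n\ge(1-2^{-c})v.
$$
The strategy that plays a best action for the most probable next letter has expected loss at most the entropy of $x_{1..n}$. This entropy is $o(n)$, by \eqref{eq:ent} and the tail bound $\mu_\theta\{-\log\mu_\theta(x_{1..n})>nM+u\}\le2^{-u}$.

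For the upper bound we use the weak aggregating algorithm \cite{KV08}; see also \cite{Vo06}. Given countably many strategies with positive weights $\omega_i$ that sum to 1, it yields a strategy whose loss on every word of length $n$ exceeds that of the $i$th by at most $(3+\ln(1/\omega_i))\sqrt n$. Constants may now depend on the set of actions.

Let $\sigma$ aggregate all deterministic strategies for blocks of length $m$, repeated block by block with any alignment. Give total weight $2^{-m}$ to length $m$, shared equally. The regret to each is $O(|\X|^m\sqrt n)$. A randomized block strategy is an average of deterministic ones, so Lemma~\ref{l:block} holds with $\ell_\sigma$ in place of $-\log R$, and with $\ell_\pi$ in place of $-\log\pi$ for any block strategy $\pi$. Comparing with the minimax mixed action settles the case $c=\infty$.

In Lemma~\ref{l:key}, let $\pi_0$ always play the minimax mixed action. For each $j<s_k/b$, consider the strategy that is optimal for $\mu$ on the window $j+1,\dots,j+n_k$, follows $\pi_{k-1}$ on the blocks disjoint from it, and is arbitrary elsewhere. Let $\kappa_k$ aggregate these strategies with equal weights. Let $\pi_k$ aggregate $\kappa_k$ and the blockwise repetition $\pi_{k-1}^\otimes$ with equal weights. Put
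$$
\zeta_k:=\epsilon+v-\frac{\ell_{\pi_k}(x_{1..s_k})}{s_k}+\sum_{i=1}^k\frac4{\sqrt{s_i}}.
$$
Then $g_k:=\zeta_k-\bar\zeta_{k-1}$ satisfies $s_kg_k\ge\max(0,\ell_{\pi_{k-1}^\otimes}-\ell_{\kappa_k})$, and $\epsilon\le\zeta_k\le\Lambda:=v+\epsilon+10/\sqrt{s_0}$. The proof of \eqref{eq:pay} used only these bounds on $\zeta_k$ and $g_k\ge0$, so it applies unchanged.

The regret of $\kappa_k$ is at most $(3+\ln s_k)\sqrt{s_k}\le Cs_k/s_{k-1}$. Cancelling the blocks disjoint from the window as before therefore gives \eqref{eq:gain} with $e_{n_k}(\mu,\sigma)$ in place of $d_{n_k}(\mu,R)$. The proofs of Lemma~\ref{l:finite} and Theorem~\ref{th:main}(ii) now go through with $v$ in place of $M$.
\end{proof}

\end{document}
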